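# BFGS Has No Noise Floor Under Small Errors in Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** When function values are inexact, the Armijo test is usually relaxed by an allowance that never vanishes. Near a solution, the relaxed test no longer enforces descent. Existing analyses therefore stop at a neighborhood determined by the errors, or replace the quasi-Newton steps by regularized ones.

We show that neither is necessary for BFGS on smooth strongly convex problems. If gradients are exact and the error rate is below an explicit threshold, BFGS with relaxed Armijo backtracking converges superlinearly to the exact minimizer. The threshold is inverse polynomial in the condition number and independent of the dimension, the initial point, and the initial matrix. With small gradient errors, the attainable accuracy is determined by those errors alone.

For self-concordant functions, we give a second threshold that is inverse polynomial in the dimension and needs no global bounds on the Hessian. Cycling examples show that the first threshold has the right order for bounded condition numbers, and that no threshold exists without second-order regularity at the minimizer.

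## 1 Introduction

This paper concerns the problem

$$
\underset{x\in\mathbb R^n}{\mathrm{minimize}}\quad f(x),
$$

where the values of $f$ are known only up to a fixed error rate $\epsilon_f$. Hamaguchi, Marumo, and Takeda [1] recently proposed a quasi-Newton method for this setting with exact gradients. It has two protections against noise. The first is an Armijo test relaxed by an allowance of order $\epsilon_f$. The second is a switch that activates AdaGrad-type regularization when the observed progress is too small to be trusted.

The reason for the switch is clear. Once the optimality gap is smaller than the allowance, the relaxed test can accept steps that multiply the gap, and it can do so infinitely often. However, the switch has a cost. For $\epsilon_f>0$ it eventually stays on, so the method stops taking quasi-Newton steps just where they should be most effective.

We therefore ask: *what happens if the switch is deleted?* One would expect the iterates to stall at a gap of order $\epsilon_f$. We prove that the BFGS update prevents this. A step that fails to contract the error must improve the Hessian approximation, and this improvement pays for the harm done by the step.

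To describe the results, let $f$ be $m$-strongly convex with $L$-Lipschitz gradient and $L_2$-Lipschitz Hessian. Let $f^*$ be its minimum, $\kappa=2L/m$, and $S=\max(1,|f^*|)$.

1. **No noise floor (Theorem 1).** Suppose that gradients are exact and
$$
\epsilon_f\le \frac{\text{const}}{\kappa^7\ln^2\!\kappa\,\bigl(1+SL_2^2/m^3\bigr)}. \tag{1}
$$
From every initial point and every positive definite initial matrix, BFGS with relaxed Armijo backtracking converges Q-superlinearly, with an explicit rate of the form $(T/k)^k$.

2. **Only gradient errors limit the accuracy (Theorem 1).** With small gradient errors $\epsilon_g$ and lengthened curvature pairs, the method reaches a gap of $\mathcal O(\epsilon_g^2/m)$. The hidden constant is absolute, and $\epsilon_f$ does not appear.

3. **Self-concordant functions (Theorem 2).** With exact gradients, the power of $\kappa$ in (1) can be replaced by $n^2$, at the price of a dependence on the initial data.

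4. **Sharpness (Theorem 3).** For bounded $\kappa$, the order $m^3/(SL_2^2)$ in (1) cannot be improved. If the Hessian fails to exist at the minimizer, the method can cycle for every $\epsilon_f>0$.

### 1.1 Comparison With Related Work

**Table 1.** Properties established by each analysis. "Exact limit" means that arbitrary accuracy is guaranteed when gradients are exact. The last row requires errors below a threshold.

| Method | Noisy $f$ | Noisy $\nabla f$ | Exact limit | Superlinear | Nonconvex |
|---|:-:|:-:|:-:|:-:|:-:|
| BFGS [2–5] | – | – | ✓ | ✓ | – |
| Relaxed Armijo methods [6, 7] | ✓ | ✓ | – | – | ✓ |
| Noise-tolerant BFGS [8, 9] | ✓ | ✓ | – | – | – |
| Switching method [1] | ✓ | – | ✓ | – | ✓ |
| Algorithm 1 | ✓ | ✓ | ✓ | ✓ | – |

We go through the rows of Table 1 in turn.

The global theory of BFGS uses the trace and determinant potential of Byrd and Nocedal [2]. Explicit global rates are due to Rodomanov [3], Jin, Jiang, and Mokhtari [4], and Jin and Mokhtari [5]. These analyses rely on monotone descent. We use a variant of the same potential, and we borrow from this literature the averaging argument that yields rates of the form $(T/k)^k$.

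The additive relaxation of the Armijo test is analyzed in [6, 7], with convergence to a neighborhood.

The closest work is by Xie, Byrd, and Nocedal [8], continued in [9]. We take the lengthening of curvature pairs from it. Their analysis allows bounded errors of any size and gives a neighborhood in which the gradient norm is of order $\max(\sqrt{L\epsilon_f},\epsilon_g)$. In [8], the constant is exponential in $\operatorname{tr}B_0-\ln\det B_0$, and hence in the dimension. For small errors, Theorem 1 removes both this constant and the term $\sqrt{L\epsilon_f}$.

The method of [1] covers nonconvex functions and every $\epsilon_f<1$. Proposition 1 shows that it is only linearly convergent, even on one-dimensional quadratics.

Function values can also be avoided by changing the step size rule, using second-order information or problem constants [10, 11]. Our subject is the ordinary relaxed line search. The classical local theory of unit steps [12] does not settle its behavior, because that theory needs an accurate Hessian approximation, which may not be available when the line search stops being informative.

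### 1.2 Organization of the Paper

Section 2 fixes the setting, and Section 3 states the algorithm. Section 4 proves the main theorem. Section 5 treats self-concordant functions. Section 6 shows when the switch is needed and what it costs. Section 7 concludes. Three calculations are deferred to the appendices.

## 2 Preliminaries and Problem Setting

### 2.1 The BFGS Update

For $B\succ0$ and $y^\top s>0$, the update is

$$
B_+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s}. \tag{2}
$$

We use the standard facts that $B_+\succ0$, that $\det B_+/\det B=y^\top s/s^\top Bs$, and that (2) commutes with linear changes of variables.

### 2.2 Problem Setting

**Problem Setting.** For fixed $0\le\epsilon_f\le1/2$ and $\epsilon_g\ge0$, the available values and gradients satisfy

$$
|\overline f(x)-f(x)|\le\epsilon_f\max(1,|f(x)|),\qquad \|\overline g(x)-\nabla f(x)\|\le\epsilon_g .
$$

The errors are otherwise arbitrary. The case $\epsilon_g=0$ is the model of [1]. Throughout, $f$ has a minimizer $x^*$, and

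$$
F_k=f(x_k)-f^*,\qquad g_k=\nabla f(x_k),\qquad \overline g_k=\overline g(x_k),\qquad S=\max(1,|f^*|).
$$

The allowance used in [1] is

$$
\Delta(x,z)=\frac{2\epsilon_f}{1-\epsilon_f}\max\bigl(1,\overline f(x),-\overline f(z)\bigr).
$$

By [1, Lemma 1],

$$
f(z)\le f(x)\quad\Longrightarrow\quad f(x)-f(z)\le\overline f(x)-\overline f(z)+\Delta(x,z). \tag{3}
$$

## 3 The Algorithm

**Algorithm 1 (BFGS with relaxed Armijo backtracking).** The inputs are $x_0$, $B_0\succ0$, $0<c\le1/4$, $0<\beta_{\min}\le\beta_{\max}<1$, and $\ell\ge0$. For $k=0,1,\dots$, do the following.

1. Stop if $\overline g_k=0$. Otherwise, set $d_k=-B_k^{-1}\overline g_k$ and $\alpha=1$.
2. Accept $\alpha_k=\alpha$ if
$$
\overline f(x_k+\alpha d_k)\le\overline f(x_k)+c\alpha\,\overline g_k^\top d_k+\Delta(x_k,x_k+\alpha d_k). \tag{4}
$$
If (4) fails and $\alpha\|d_k\|<\ell$, set $\alpha_k=0$. If it fails and $\alpha\|d_k\|\ge\ell$, multiply $\alpha$ by a number in $[\beta_{\min},\beta_{\max}]$ and repeat this step.
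3. Set $x_{k+1}=x_k+\alpha_kd_k$.
4. Set $s_k=\max(\alpha_k,\ell/\|d_k\|)\,d_k$ and $y_k=\overline g(x_k+s_k)-\overline g_k$. Obtain $B_{k+1}$ from (2).

With exact gradients we always take $\ell=0$. The method is then Algorithm 1 of [1] with the switch deleted and with full BFGS matrices. If it stops, we extend the sequence of iterates by a constant. Termination at $x^*$ counts as superlinear convergence.

Let $p_k=-\alpha_k\overline g_k^\top d_k\ge0$. Function-value errors enter the analysis only through the next lemma.

**Lemma 1.** (i) A trial step with $f(x_k+\alpha d_k)\le f(x_k)+c\alpha\,\overline g_k^\top d_k$ is accepted.

(ii) Every iteration satisfies $F_{k+1}\le F_k-cp_k+\sigma_k$, where $\sigma_k=18\epsilon_f(S+F_k)$.

*Proof.* Part (i) follows from (3). Part (ii) is trivial if $\alpha_k=0$, so assume (4), and let $U=S+F_k$.

We have $\overline f(x_k)\le f(x_k)+\epsilon_fU\le(1+\epsilon_f)U$. Since $t-\epsilon_f\max(1,|t|)$ is nondecreasing, $-\overline f(z)\le(1+\epsilon_f)S$ for all $z$. Thus $\Delta\le6\epsilon_fU$.

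Combining (4) with $\overline f(x_{k+1})\ge f(x_{k+1})-\epsilon_f(S+F_{k+1})$ gives

$$
(1-\epsilon_f)F_{k+1}\le F_k-cp_k+8\epsilon_fU.
$$

The claim follows from $1\le(1-\epsilon_f)^{-1}\le1+2\epsilon_f\le2$. ∎

The line search is finite by part (i) when $\epsilon_g=0$, and by construction when $\ell>0$.

## 4 Theoretical Analysis

The allowances can accumulate, so the iterates may approach $x^*$ and later leave again. We therefore cannot simply append a local analysis to a global one. Instead, we construct one function that decreases in both regions.

### 4.1 Assumptions

**Assumption 1.** The function $f$ is twice continuously differentiable, and $mI\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $m>0$.

Define

$$
\kappa=\frac{2L}{m},\quad \eta=\frac{10^{-3}}{\sqrt\kappa},\quad \Lambda=1+\kappa\bigl(1+\ln(2\kappa^2)\bigr),\quad \rho=\frac{c\beta_{\min}}{16\kappa^4\Lambda},\quad W=\frac\Lambda\rho .
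$$

Let $A=\nabla^2f(x^*)$. By continuity, we can fix $r>0$ such that

$$
(1-\tfrac\eta2)A\preceq\nabla^2f(x)\preceq(1+\tfrac\eta2)A\quad\text{on }\mathcal N=\{x: f(x)-f^*\le4r\}. \tag{5}
$$

**Assumption 2.** The errors and the lengthening parameter satisfy

$$
\epsilon_f\le\frac{10^{-6}\,r}{W(S+2r)},\qquad \epsilon_g\le\frac{10^{-5}\sqrt{mr}}{\kappa^5\Lambda},\qquad \ell=\frac{8\epsilon_g}{m\eta}.
$$

We first interpret the noisy curvature pairs. Suppose $\epsilon_g>0$. The error in $y_k$ has norm at most $2\epsilon_g$, and $\|s_k\|\ge\ell$. This error therefore equals $Es_k$ for a symmetric $E$ with $\|E\|\le m\eta/4$, namely a scaled reflection. Hence

$$
y_k=\widehat J_ks_k,\qquad \widehat J_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt+E .
$$

For $\epsilon_g=0$, the same holds with $E=0$. In particular, $y_k^\top s_k>0$.

For the rest of this section, we change variables so that $A=I$, and write $|\cdot|$ for the norm in the new variables. Then $|E|\le\eta/4$, and for all $x$,

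$$
\kappa^{-1}I\preceq\widehat J_k\preceq\kappa I,\qquad \kappa^{-1}I\preceq\nabla^2f(x)\preceq\kappa\widehat J_k. \tag{6}
$$

Gradient errors now have norm at most $\xi=\epsilon_g/\sqrt m$. A step of original length at most $\ell$ has new length at most $\ell'=\sqrt L\,\ell$. Assumption 2 gives

$$
4\xi\le\ell'\le\frac{\sqrt r}{8\kappa^4\Lambda}. \tag{7}
$$

On the convex set $\mathcal N$, Taylor's theorem and (5) give

$$
0.49\,t^2\le f(x)-f^*\le0.51\,t^2\quad\text{for both } t=|x-x^*|\text{ and } t=|\nabla f(x)|. \tag{8}
$$

### 4.2 A Potential for the Hessian Approximation

With $\theta=1/\kappa$, define

$$
\Psi(B)=\operatorname{tr}(B-I)+\frac1\theta\ln\det\bigl((1-\theta)I+\theta B^{-1}\bigr),\qquad \Psi_k=\Psi(B_k).
$$

Concavity of the logarithm gives

$$
-\ln b\le\theta^{-1}\ln(1-\theta+\theta/b)\le1/b-1\qquad(b>0). \tag{9}
$$

Thus $0\le\Psi(B)\le\operatorname{tr}(B+B^{-1}-2I)$. The choice $\theta=1$ is the potential of [2]. Taking $\theta=1/\kappa$ keeps the minimum at $B=I$ but penalizes small eigenvalues more heavily. This is what makes our threshold polynomial in $\kappa$.

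At iteration $k$, let $u=d_k/|d_k|$ and

$$
q=u^\top B_ku,\quad a=\frac{|B_ku|^2}{q},\qquad \widehat q=u^\top\widehat J_ku,\quad \widehat a=\frac{|\widehat J_ku|^2}{\widehat q}.
$$

Then $q\le a$ and $\kappa^{-1}\le\widehat q\le\widehat a\le\kappa$. The next lemma is proved in Appendix A.

**Lemma 2.** Under Assumptions 1 and 2,

$$
\Psi_{k+1}-\Psi_k\le\widehat a-a+\kappa\ln\left(\frac{\theta+(1-\theta)\widehat a}{\widehat q}\cdot\frac{q}{\theta+(1-\theta)q}\right). \tag{10}
$$

### 4.3 Bound for the Case $F_k\ge2r$

Far from the solution, each iteration improves either the matrix or the objective.

**Lemma 3.** Under Assumptions 1 and 2, let $F_k\ge2r$. Then $\overline g_k\ne0$ and $\Psi_{k+1}-\Psi_k\le\Lambda-1$. If moreover $\Psi_{k+1}-\Psi_k\ge-1$, then $cp_k\ge2\rho F_k$.

*Proof.* By (6), $|g_k|^2\ge2F_k/\kappa$. By (7), $\xi\le|g_k|/4$. Therefore

$$
|\overline g_k|^2\ge\frac{F_k}\kappa,\qquad \frac{|\overline g_k|}{8\kappa^3\Lambda}\ge\ell'. \tag{11}
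$$

In (10), we have $\theta+(1-\theta)\widehat a\le\kappa$ and $q/(\theta+(1-\theta)q)\le\min(2,\kappa q)$. Thus

$$
\Psi_{k+1}-\Psi_k\le\kappa-a+\kappa\ln\min\bigl(2\kappa^2,\ \kappa^2q/\widehat q\bigr)\le\Lambda-1-a.
$$

Now suppose that the left side is at least $-1$. Then $a\le\Lambda$ and $\ln(\kappa^2q/\widehat q)\ge-2$, so

$$
q\ge\frac{\widehat q}{8\kappa^2}\ge\frac1{8\kappa^3}.
$$

By (11), (7), and $\sqrt{q/a}\ge q/a$,

$$
q|d_k|^2=-\overline g_k^\top d_k=\sqrt{q/a}\,|\overline g_k||d_k|\ge4\xi|d_k|.
$$

Hence $g_k^\top d_k\le-\frac34q|d_k|^2$. For $0<t\le1/(8\kappa^3)$ we have $t\kappa\widehat q\le q$, so (6) gives

$$
f(x_k+td_k)-f(x_k)\le t|d_k|^2\left(-\tfrac34q+\tfrac12t\kappa\widehat q\right)\le\tfrac t4\,\overline g_k^\top d_k .
$$

By Lemma 1(i), every rejected trial therefore has $t>1/(8\kappa^3)$.

Since $|d_k|=|\overline g_k|/\sqrt{aq}\ge|\overline g_k|/\Lambda$, such a trial also has $t|d_k|>\ell'$, and it does not trigger the choice $\alpha_k=0$. It follows that $\alpha_k\ge\beta_{\min}/(8\kappa^3)$. Finally,

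$$
cp_k=\frac{c\alpha_k|\overline g_k|^2}{a}\ge\frac{c\beta_{\min}F_k}{8\kappa^4\Lambda}=2\rho F_k .\qquad∎
$$

### 4.4 Bound for the Case $F_k<2r$

Near the solution, we do not use sufficient decrease at all. Define

$$
\nu=\frac{18\epsilon_f(S+2r)}r,\qquad \gamma=10^{-4}.
$$

Assumption 2 gives

$$
W\nu\le\gamma/2,\qquad \nu\le\rho\le1/2,\qquad \sigma_k\le\begin{cases}\nu r&\text{if }F_k<2r,\\ \nu F_k&\text{if }F_k\ge2r.\end{cases} \tag{12}
$$

Let $J_k$ be the average Hessian on $[x_k,x_{k+1}]$, and set

$$
\eta_k=\max\bigl(|J_k-I|,|\widehat J_k-I|\bigr),\qquad \chi_k=\frac{\xi}{|g_k|},\qquad D_k=a-1-\ln q\ge0 .
$$

**Lemma 4.** Under Assumptions 1 and 2, let $10^6\xi^2<F_k<2r$. Then $\chi_k\le10^{-3}$, $\overline g_k\neq0$, $\eta_k\le\eta$, and

$$
\Psi_{k+1}-\Psi_k\le2\kappa\eta_k^2-D_k, \tag{13}
$$

$$
F_{k+1}/F_k\le3000\,(D_k+\eta_k^2+\chi_k^2)\,e^{2D_k}. \tag{14}
$$

*Proof.* The bound on $\chi_k$ follows from (8), and it implies $\overline g_k\ne0$.

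By Lemma 1 and (12), $F_{k+1}\le3r$, so $x_{k+1}\in\mathcal N$. By (8), $|x_k-x^*|\le2.1\sqrt r$, and $\mathcal N$ contains the ball of radius $2.7\sqrt r$ about $x^*$. Thus (7) shows that $x_k+s_k\in\mathcal N$ also when $s_k$ is lengthened. Now (5) and $|E|\le\eta/4$ give $\eta_k\le\eta$.

*Proof of (13).* Applying both inequalities of (9) in (10) yields

$$
\Psi_{k+1}-\Psi_k\le\frac{(\widehat a-1)^2}{\widehat a}+\kappa\ln\frac{\widehat a}{\widehat q}-D_k .
$$

Here $|\widehat a-1|\le\eta_k$ and

$$
\frac{\widehat a}{\widehat q}-1=\frac{|\widehat J_ku-\widehat qu|^2}{\widehat q^{\,2}}\le\frac{\eta_k^2}{(1-\eta)^2}.
$$

The first two terms therefore sum to at most $(1+\kappa)\eta_k^2/(1-\eta)^2\le2\kappa\eta_k^2$.

*Acceptance of the unit step.* Write $D_k=(a-q)+(q-1-\ln q)$. Both terms are nonnegative, and Taylor's theorem gives

$$
q-1-\ln q\ge\frac{(q-1)^2}{2\max(1,q)^2}. \tag{15}
$$

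We claim that $D_k<1/32$ implies $\alpha_k=1$. In this case $q>3/4$ and $q/a\ge1/4$. Hence $q|d_k|^2\ge|\overline g_k||d_k|/2\ge100\,\xi|d_k|$, and so $g_k^\top d_k\le-0.99\,q|d_k|^2$.

Let $h(t)=f(x_k+td_k)-f(x_k)-ct\,\overline g_k^\top d_k$. Then $h(0)=0$ and $h'(0)<0$. If $h(1)>0$, there is a zero $t_0\in(0,1)$ of $h$. The segment from $x_k$ to $x_k+t_0d_k$ lies in $\mathcal N$, so

$$
0=h(t_0)\le t_0|d_k|^2\left(-0.74\,q+\tfrac{1+\eta}2\right)<0 .
$$

This is a contradiction, and Lemma 1(i) proves the claim.

*Proof of (14).* Let $z=B_ku$ and $Q=\max(1,1/q)$. Then $Q\le e^{1+D_k}$. Since $|z|\ge q$ and $|u-z|^2=q(a-q)+(q-1)^2$, inequality (15) gives

$$
|u-z|^2/|z|^2\le2D_kQ^2.
$$

Put $R=|\alpha_kJ_ku-z|/|z|$. If $\alpha_k=1$, then $R^2\le(4D_k+2\eta_k^2)Q^2$. If $\alpha_k<1$, then $D_k\ge1/32$ and $R\le1+(1+\eta)/q\le2.01\,Q$, so $R^2\le130D_kQ^2$. In both cases,

$$
R^2\le1000\,(D_k+\eta_k^2)\,e^{2D_k}.
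$$

Finally, $g_{k+1}=(g_k-\overline g_k)+|d_k|(\alpha_kJ_ku-z)$ and $|\overline g_k|=|d_k||z|$. Thus $|g_{k+1}|/|g_k|\le\chi_k+(1+\chi_k)R$. By (8), $F_{k+1}/F_k\le3(\chi_k^2+R^2)$, which proves (14). ∎

### 4.5 Global Convergence Rate

We now combine the two cases. Let $\ln_+t=\max(\ln t,0)$ and

$$
T=1+\left\lceil10^4\bigl(\Psi_0+2W\ln_+(F_0/r)\bigr)\right\rceil .
$$

**Theorem 1.** Under Assumptions 1 and 2, the following hold for every $x_0$ and every $B_0\succ0$.

**(a)** For all $k$,
$$
\min_{j\le k}F_j\le\max\left(re^{T-k},\ 10^6\,\frac{\epsilon_g^2}{m}\right).
$$

**(b)** If $\epsilon_g=0$, then $F_k\le re^{T-k}$ for all $k$.

**(c)** If $\nabla^2f$ is $L_2$-Lipschitz in the original variables, then $r=\eta^2m^3/(40L_2^2)$ satisfies (5). With this $r$ and $\epsilon_g=0$, the iterates converge to $x^*$ Q-superlinearly, and
$$
F_{T+j}\le r\left(\frac Tj\right)^j\qquad\text{for all }j\ge T .
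$$

*Proof.* Define

$$
Y_k=\Psi_k+W\ln_+(F_k/r),\qquad V_k=Y_k+\gamma\ln(F_k/r),
$$

with $\ln0=-\infty$. We show that

$$
F_k>10^6\xi^2\quad\Longrightarrow\quad V_{k+1}\le V_k-\gamma\ \text{ and }\ Y_{k+1}\le Y_k+\gamma . \tag{16}
$$

*Case 1: $F_k\ge2r$ and $\Psi_{k+1}-\Psi_k\ge-1$.* Lemmas 1 and 3 and (12) give $F_{k+1}\le(1-\rho)F_k$. Since $(1-\rho)F_k\ge r$, both increments are at most $\Lambda-1-W\rho=-1$.

*Case 2: $F_k\ge2r$ and $\Psi_{k+1}-\Psi_k<-1$.* Here $F_{k+1}\le(1+\nu)F_k$. Both increments are at most $-1+2W\nu\le-\gamma$.

*Case 3: $F_k<2r$.* Here $F_{k+1}\le F_k+\nu r$, so $\ln_+(F_k/r)$ increases by at most $\nu$. By (12) and (13),

$$
Y_{k+1}-Y_k\le2\kappa\eta^2-D_k+\gamma/2\le\gamma .
$$

Applying $\ln t\le et-2$ to (14) gives

$$
\gamma\ln(F_{k+1}/F_k)\le D_k+\eta^2+10^{-6}-2\gamma .
$$

On adding these bounds, $D_k$ cancels. Since $(2\kappa+1)\eta^2+10^{-6}\le\gamma/2$, we obtain (16).

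Now $V_0\le\gamma T$ and $V_k\ge\gamma\ln(F_k/r)$. Summing (16) proves (a) and (b).

For (c), put $H=L_2/m^{3/2}$. In the new variables, $|\nabla^2f(x)-I|\le H|x-x^*|$. The bounds in (5) thus hold on the ball of radius $\eta/(2H)$ about $x^*$. On its boundary, $f-f^*>\eta^2/(10H^2)=4r$. By convexity the ball contains $\mathcal N$, so (5) holds.

Let $\epsilon_g=0$, and assume that the method does not terminate. For $k\ge T$, part (b) and (8) give $\eta_k^2\le3H^2re^{T-k}\le\eta^2e^{T-k}$. By (16), $\Psi_T\le Y_T\le2\gamma T$. Summing (13) yields

$$
P:=\sum_{k\ge T}(D_k+\eta_k^2)\le\Psi_T+(2\kappa+1)\sum_{k\ge T}\eta_k^2\le3\gamma T .
$$

Multiplying (14) over $T\le k<T+j$ and using the arithmetic–geometric mean inequality, we get

$$
F_{T+j}\le r\left(\frac{3000P}{j}\right)^je^{2P}\le r\left(\frac{0.9\,T}{j}\right)^je^{6\gamma T}\le r\left(\frac Tj\right)^j\qquad(j\ge T).
$$

Since $D_k\to0$ and $\eta_k\to0$, (14) also gives $F_{k+1}/F_k\to0$. By (8), this is Q-superlinear convergence. ∎

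We have $W=\mathcal O(\kappa^6\ln^2\kappa)$ for fixed line search parameters. Substituting the value of $r$ from (c) into Assumption 2 gives (1). Poor initial data increase $T$, but they do not change the admissible errors.

## 5 A Threshold for Self-Concordant Functions

We next remove the global bounds on the Hessian by comparing $B_k$ with the current Hessian $G_k=\nabla^2f(x_k)$. In this section $\epsilon_g=\ell=0$, and $\|s\|_x^2=s^\top\nabla^2f(x)s$.

**Assumption 3.** The function $f\in C^3(\mathbb R^n)$ has a minimizer and positive definite Hessians. For some $M>0$, it satisfies $|D^3f(x)[s,s,s]|\le2M\|s\|_x^3$ for all $x,s$.

In the lemmas and proofs below, we multiply $f$ and all $B_k$ by $M^2$. This reduces the constant to $1$, and Lemma 1 holds for the rescaled quantities with $\sigma_k=18\epsilon_f(M^2S+F_k)$. Let $\lambda_k^2=g_k^\top G_k^{-1}g_k$. We use the following standard facts [13, Section 5.1]:

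$$
|D^3f(x)[s,v,v]|\le2\|s\|_x\|v\|_x^2,\qquad F_k\ge\lambda_k-\ln(1+\lambda_k),\qquad F_k\le\lambda_k^2\ \text{ if }\lambda_k\le\tfrac12 . \tag{17}
$$

For $B,G\succ0$, let $b_1,\dots,b_n$ be the eigenvalues of $G^{-1}B$, and define

$$
\Omega(B,G)=\sum_{i=1}^n\ln\frac{(1+b_i)^2}{4b_i}\ge0,\qquad N(g,B,G)=g^\top(B+G)^{-1}g .
$$

The function $\Omega$ is twice the S-divergence [14]. Write $\Omega_k=\Omega(B_k,G_k)$ and $N_k=N(g_k,B_k,G_k)$. Since $1+b\le(1+b)^2/b$,

$$
N_k\le\lambda_k^2\le4e^{\Omega_k}N_k. \tag{18}
$$

The next two lemmas are proved in Appendices B and C. The first describes one step on a quadratic.

**Lemma 5.** Let $B,G\succ0$, $g\ne0$, $d=-B^{-1}g$, and $0<\alpha\le1$. Put $s=\alpha d$, $y=Gs$, and $g_+=g+y$, and let $B_+$ be given by (2). Then $D:=\Omega(B,G)-\Omega(B_+,G)\ge0$, and

$$
\frac{N(g_+,B_+,G)}{N(g,B,G)}\le8e^{2D}.
$$

If $\alpha=1$ or $d^\top Bd\le\frac34d^\top Gd$, this ratio is also at most $400De^{2D}$.

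The second bounds the length $\tau_k=\int_0^1\|s_k\|_{x_k+ts_k}\,dt$ of a step.

**Lemma 6.** If $\max f-\min f\le b$ on $[x_k,x_{k+1}]$, then $\tau_k\le2b+2\sqrt{2b}$.

We state the theorem in the original scaling.

**Theorem 2.** There is a constant $C$, depending only on $c$ and $\beta_{\min}$, with the following property. Under Assumption 3, let $T'=C(1+\Omega_0+n^2M^2F_0)$, and suppose that

$$
\epsilon_f\le\frac1{C\bigl(T'+n^2(1+M^2S)\bigr)} .
$$

Then $M^2F_k\le e^{T'-k}$ for all $k\ge T'$, and the iterates converge to $x^*$ Q-superlinearly.

*Proof.* Rescale as above, and assume that the method has not terminated. Let $J_k$ be the average Hessian on the step, so that $y_k=J_ks_k$. Apply Lemma 5 with $G=J_k$, and denote its $D$ by $D_k$.

First suppose that $\alpha_k<1$ and $\tau_k\le\beta_{\min}/20$. The function $v(t)=\|s_k\|_{x_k+ts_k}$ satisfies $|(1/v)'|\le1$ and equals $\tau_k$ somewhere in $[0,1]$. Hence, on $[0,1/\beta_{\min}]$,

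$$
v^2\le(20/19)^2\tau_k^2\le\tfrac98s_k^\top J_ks_k .
$$

This interval covers the last rejected trial, whose step size is at most $1$. By Lemma 1(i) and Taylor's theorem, that rejection implies $(1-c)\,d_k^\top B_kd_k<\frac9{16}d_k^\top J_kd_k$. Thus the second bound of Lemma 5 applies.

It also applies when $\alpha_k=1$. For $\tau_k>\beta_{\min}/20$, we use the first bound. In every case, the ratio in Lemma 5 is at most $400(D_k+\tau_k/\beta_{\min})e^{2D_k}$.

By (17), both $G_k$ and $G_{k+1}$ lie between $e^{-2\tau_k}J_k$ and $e^{2\tau_k}J_k$. Replacing either of them by $J_k$ changes $\ln N$ by at most $2\tau_k$. It changes $\Omega$ by at most $2n\tau_k$, because each summand is $1$-Lipschitz in $\ln b_i$. Therefore

$$
\Omega_{k+1}\le\Omega_k-D_k+4n\tau_k,\qquad \frac{N_{k+1}}{N_k}\le400\Bigl(D_k+\frac{\tau_k}{\beta_{\min}}\Bigr)e^{2D_k+4\tau_k}. \tag{19}
$$

Let $U_k=\ln N_k+1100\,\Omega_k$ and $C_1=4404+1100/\beta_{\min}$. Using $\ln t\le et-2$ in (19), we get

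$$
U_{k+1}\le U_k-2+C_1n\tau_k.
$$

Convexity and Lemma 1(ii) allow $b=p_k+\sigma_k$ in Lemma 6, and $cb\le F_k-F_{k+1}+2\sigma_k$. With $C_2=6C_1^2/c$, it follows that

$$
C_1n\tau_k\le\tfrac12+6C_1^2n^2b\le\tfrac12+C_2n^2(F_k-F_{k+1}+2\sigma_k).
$$

Thus $U_k+C_2n^2F_k$ decreases by at least $1$ whenever

$$
n^2\sigma_k\le1/(4C_2). \tag{20}
$$

We verify (20) by induction. By (17) and (18), $\ln N_0\le2\lambda_0\le4F_0+4$. If (20) holds at all iterations before $k$, then (18) gives, for sufficiently large $C$,

$$
\ln\lambda_k^2+C_2n^2F_k\le T'-2-k . \tag{21}
$$

If $\lambda_k\le1/2$, then $F_k\le1/4$. Otherwise, (21) gives $n^2F_k\le T'$. In both cases,

$$
n^2\sigma_k\le18\epsilon_f(n^2M^2S+n^2+T')\le18/C.
$$

This proves (20) when $C\ge72C_2$. Hence (21) holds for all $k$, and (17) gives the stated rate.

Finally, Lemma 6 with $b=\max(F_k,F_{k+1})$ shows that $\sum_k\tau_k<\infty$. By (19), $\Omega_k$ is bounded, $D_k\to0$, and $N_{k+1}/N_k\to0$. Then (18) gives $\lambda_{k+1}/\lambda_k\to0$. Since $\lambda_k$ is comparable to $\|x_k-x^*\|$ near $x^*$, the convergence is Q-superlinear. ∎

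## 6 When the Switch Is Needed

### 6.1 Cycles Without the Switch

In one dimension, BFGS is the secant method. The next construction uses its known golden-ratio four-cycle, which appears in [15]. We place this cycle below the allowance, first at one scale and then at all scales.

**Theorem 3.** Let $n=1$, $B_0=1$, $m=1/4$, and $L=3$, and let the oracle return exact values and gradients.

**(a)** There is an absolute constant $C_0$ with the following property. For every $\epsilon_f\in(0,1/2]$ and $S\ge1$, there is a $C^\infty$ function satisfying Assumption 1, with $f^*=S$ and an $L_2$-Lipschitz Hessian, such that $\epsilon_f=C_0m^3/(SL_2^2)$ and Algorithm 1 cycles among four nonstationary points from some $x_0$.

**(b)** There is a single $m$-strongly convex function with $L$-Lipschitz gradient, smooth away from its minimizer, on which such a cycle exists for every $\epsilon_f\in(0,1/2]$.

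*Proof.* Let $\varphi=(1+\sqrt5)/2$ and $b=2+\sqrt5$. Choose an odd $C^\infty$ function $\psi$ with $1/4\le\psi'\le3$ and $\psi(b)=2\varphi$, such that $\psi(x)=2x$ on a neighborhood of $[0,1]\cup[10,\infty)$. This is possible because the required average slopes on $[1,b]$ and $[b,10]$ are about $0.38$ and $2.91$.

Take unit steps with gradient $\psi$, starting from $(x_0,B_0)=(b,1)$. Then

$$
x_1=b-2\varphi=1,\quad B_1=\frac{2\varphi-2}{b-1}=\varphi^{-2},\quad x_2=1-2\varphi^2=-b,\quad B_2=\frac{2+2\varphi}{1+b}=1 .
$$

By oddness, the iterates repeat $b,1,-b,-1$. On each step, the objective increases by at most $2\varphi b<14$, and $cp_k\le\varphi^2<3$.

For (a), set $f(x)=S+t^2\int_0^{x/t}\psi$ with $t^2=\epsilon_fS/9$. The cycle is scaled by $t$. Every unit step passes (4), because $17t^2\le2\epsilon_fS\le\Delta$. We may take $L_2=\max|\psi''|/t$, which gives the stated relation.

For (b), set $f(0)=f'(0)=0$ and

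$$
f'(x)=10^{-j}\psi(10^jx)\qquad\text{for }10^{-j}\le|x|\le10^{1-j},\quad j\in\mathbb Z.
$$

The pieces join smoothly, and $1/4\le f''\le3$ away from $0$. The cycle exists at every scale $t=10^{-j}$, with the same bounds. Its steps are accepted once $17t^2\le2\epsilon_f$. ∎

The function in (b) satisfies the assumptions of [1], since all secant slopes lie in $[1/4,3]$. Thus the switch cannot be deleted on the whole class considered there.

### 6.2 Slow Convergence With the Switch

The method of [1] uses $d_k=-(B_k+\mu_kI)^{-1}g_k$. It takes $\mu_k=0$ exactly when $\overline f(x_k)\le\overline f(x_j)-\Delta(x_j,x_{j+1})$ for every earlier unregularized iteration $j$. Otherwise, $\mu_k\ge\theta_{\min}(\sum_j\|g_j\|^2)^{1/2}$, where the sum runs over regularized iterations $j\le k$ and $\theta_{\min}>0$ is a parameter.

**Proposition 1.** Let $f(x)=\overline f(x)=mx^2/2$, $\epsilon_f>0$, $x_0=\sqrt{2\epsilon_f/m}$, and $B_0=2m$. Algorithm 1 reaches the minimizer in two steps. With BFGS matrices, the method of [1] satisfies

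$$
\frac{x_{k+1}}{x_k}\ge\left(1+\frac{\sqrt{2m/\epsilon_f}}{\theta_{\min}}\right)^{-1}\qquad\text{for all }k\ge1 .
$$

*Proof.* Both methods give $x_1=x_0/2$ and $B_k=m$ for $k\ge1$. Algorithm 1 then gives $x_2=0$.

Since $f(x_0)-\Delta(x_0,x_1)<0$, the method of [1] regularizes every iteration $k\ge1$, with $\mu_k\ge\theta_{\min}|g_1|=\theta_{\min}\sqrt{m\epsilon_f/2}$. The claim follows from $x_{k+1}/x_k\ge\mu_k/(m+\mu_k)$. ∎

The lower bound tends to $1$ as $m\to0$, although $B_k$ is the exact Hessian.

## 7 Conclusion

Small persistent errors in function values do not limit the accuracy of BFGS with a relaxed Armijo search on smooth strongly convex problems. With exact gradients and a Lipschitz Hessian, they do not prevent superlinear convergence either. A safeguard such as the switch of [1] is needed for large errors, or when the objective lacks second-order regularity at the solution.

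We did not optimize the constants, and our thresholds are too conservative to guide parameter choices. Their dependence on $SL_2^2/m^3$ is sharp, but we do not claim this for the powers of $\kappa$ and $n$. It remains open whether one threshold can be free of both. Our proofs also use convexity and the full BFGS matrix, so they do not cover nonconvex objectives or L-BFGS.

## References

1. H. Hamaguchi, N. Marumo, A. Takeda: Practical regularized quasi-Newton methods with inexact function values. arXiv:2603.10642 (2026).
2. R. H. Byrd, J. Nocedal: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. 26, 727–739 (1989).
3. A. Rodomanov: Global complexity analysis of BFGS. arXiv:2404.15051 (2024).
4. Q. Jin, R. Jiang, A. Mokhtari: Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. arXiv:2404.16731 (2024).
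5. Q. Jin, A. Mokhtari: Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance. arXiv:2507.00361 (2025).
6. A. S. Berahas, R. H. Byrd, J. Nocedal: Derivative-free optimization of noisy functions via quasi-Newton methods. SIAM J. Optim. 29, 965–993 (2019).
7. A. S. Berahas, L. Cao, K. Scheinberg: Global convergence rate analysis of a generic line search algorithm with noise. SIAM J. Optim. 31, 1489–1518 (2021).
8. Y. Xie, R. H. Byrd, J. Nocedal: Analysis of the BFGS method with errors. SIAM J. Optim. 30, 182–209 (2020).
9. H.-J. M. Shi, Y. Xie, R. Byrd, J. Nocedal: A noise-tolerant quasi-Newton algorithm for unconstrained optimization. SIAM J. Optim. 32, 29–55 (2022).
10. W. Gao, D. Goldfarb: Quasi-Newton methods: superlinear convergence without line searches for self-concordant functions. Optim. Methods Softw. 34, 194–217 (2019).
11. J. Yu, W. Gao, L. Luo: Explicit global convergence rates of BFGS without line search. arXiv:2509.22508 (2025).
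12. C. G. Broyden, J. E. Dennis, J. J. Moré: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. 12, 223–245 (1973).
13. Y. Nesterov: Lectures on Convex Optimization, 2nd edn. Springer (2018).
14. S. Sra: Positive definite matrices and the S-divergence. Proc. Amer. Math. Soc. 144, 2787–2797 (2016).
15. O. Burdakov, Y.-H. Dai, N. Huang: Stabilized Barzilai–Borwein method. J. Comput. Math. 37, 916–936 (2019).

## Appendix A. Proof of Lemma 2

Write $B=B_k$, $t=\theta/(1-\theta)$, and $\overline B=B-Buu^\top B/q\succeq0$. Then $B_{k+1}=\overline B+\widehat J_kuu^\top\widehat J_k/\widehat q$, so the trace changes by $\widehat a-a$.

The matrix determinant lemma and Jensen's inequality for $b\mapsto b/(b+t)$ give

$$
\frac{\det(\overline B+tI)}{\det(B+tI)}=\frac{t\,u^\top B(B+tI)^{-1}u}{q}\le\frac t{q+t}.
$$

Since $\overline B+tI\succeq tI$, we also have $\det(B_{k+1}+tI)/\det(\overline B+tI)\le1+\widehat a/t$. Together with $\det B_{k+1}/\det B=\widehat q/q$, these bounds give

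$$
\frac{\det(I+tB_{k+1}^{-1})}{\det(I+tB^{-1})}\le\frac{t+\widehat a}{\widehat q}\cdot\frac q{t+q}.
$$

Substituting the value of $t$ proves (10). ∎

## Appendix B. Proof of Lemma 5

By a change of variables and homogeneity, assume $G=I$ and $\|d\|=1$. Let $q=d^\top Bd$. By Jensen's inequality,

$$
d^\top B(B+I)^{-1}d=q/Z,\qquad\text{where } Z=1+q+w\ \text{ for some }w\ge0.
$$

Since $g=-Bd$, we have $N:=N(g,B,I)=q-q/Z=q(q+w)/Z$.

For $\overline B=B-gg^\top/q$, the determinant lemma and the Sherman–Morrison formula give

$$
\frac{\det(\overline B+I)}{\det(B+I)}=1-\frac Nq=\frac1Z,\qquad g^\top(\overline B+I)^{-1}g=NZ=q(q+w).
$$

Now $\overline Bd=0$ and $B_+=\overline B+dd^\top$. Passing from $\overline B+I$ to $B_++I$ therefore changes only the eigenvalue in direction $d$, from $1$ to $2$. Since $\det B_+=\det B/q$,

$$
\Gamma:=e^{-D}=\frac{4q}{Z^2}\le\frac{4q}{(1+q)^2}\le1 .
$$

The components of $g$ and $g_+$ along $d$ are $-q$ and $\alpha-q$, and their orthogonal components agree. Hence

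$$
N_+:=N(g_+,B_+,I)=qw+\tfrac12(\alpha-q)^2 .
$$

For $\alpha=1$, we have $2N_+\le Z^2-4q=Z^2(1-\Gamma)$. With $N\ge q^2/Z$, this gives

$$
\frac{N_+}N\le\frac{Z^3(1-\Gamma)}{2q^2}=\frac{8(1-\Gamma)}{Z\Gamma^2}\le8\min(1,D)\,e^{2D}.
$$

At $\alpha=0$, the formula for $N_+$ gives $N_+/N\le Z\le4/\Gamma$. The formula is convex in $\alpha$, so $N_+/N\le8e^{2D}$ on $[0,1]$.

Finally, if $q\le3/4$, then $\Gamma\le48/49$ and $D\ge1/49$. Thus $8e^{2D}\le400De^{2D}$. ∎

## Appendix C. Proof of Lemma 6

Let $h(t)=f(x_k+ts_k)$ and $v=\sqrt{h''}$, so that $|v'|\le v^2$. Let $t_*$ minimize $h$ on $[0,1]$.

If $t_*<1$, parametrize $[t_*,1]$ by $\tau=\int_{t_*}^tv$, and put $\zeta=h'/v\ge0$. Then

$$
\frac{dh}{d\tau}=\zeta,\qquad \frac{d\zeta}{d\tau}=1-\zeta\,\frac{v'}{v^2}\ge1-\zeta .
$$

It follows that $\zeta\ge1-e^{-\tau}$. Integrating, and using $e^{-\tau}\ge(2-\tau)/(2+\tau)$, we obtain

$$
b\ge\tau-1+e^{-\tau}\ge\frac{\tau^2}{2+\tau}.
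$$

This part of the segment therefore has length at most $b+\sqrt{2b}$. Reversing the parameter gives the same bound on $[0,t_*]$, and adding the two bounds proves the lemma. ∎
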